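# A Short Convergence Proof for a Family of Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhang and Shi proved a global convergence theorem for a family of conjugate gradient methods with an Armijo-type line search. We reprove it by one short induction, which shows that the line search never backtracks. The assumptions are a bounded level set, an $L$-Lipschitz gradient, and a sufficiently large lower bound $L_0$ on the estimates of $L$. The condition $L_0\ge L$, used implicitly in the original proof, is enough. An example shows that the theorem is false if $L_0$ is unrestricted.

**Key words.** Unconstrained optimization; Conjugate gradient method; Armijo-type line search; Global convergence

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. A conjugate gradient method for minimizing $f$ computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

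where $g_k=g(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. In [1], Hu, Zhang and Shi fix $u\in[0,1]$ and take

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{q_k},\qquad q_k=(1-u)\|g_k\|^2+up_k,\qquad p_k=-g_k^Td_k. \tag{1.2}$$

The endpoints $u=0$ and $u=1$ give the Polak–Ribière–Polyak (PRP) and Liu–Storey (LS) methods.

Several earlier papers treat related methods. In [2], Grippo and Lucidi made the PRP method globally convergent with an Armijo-type search. Shi and Shen [3, 4] used searches based on an estimated Lipschitz constant, and the search in [1] is modelled on [3]. Shi and Guo [5] studied a family containing PRP and LS with a nonmonotone search. Sun and Zhang [6] replaced the search by a step size formula, and Dai [7] analysed constant step sizes.

The main theorem of [1] states that $\liminf\|g_k\|=0$. Its proof passes through a sufficient descent lemma, a two-case lower bound on the step size, the Zoutendijk condition, a separate bound on $\|d_k\|$, and a contradiction. We replace this chain by an induction on

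$$\|d_k+g_k\|\le\tfrac12\|g_k\|. \tag{1.3}$$

When $L_0$ is large, (1.3) forces the first trial step to be accepted, and that step restores (1.3). No rejected step has to be analysed, and convergence follows by summing the decreases of $f$.

Inequality (1.3) is Polyak's relative error condition for the gradient method [8, Section 4.2.3]; see also [9]. Kamandi and Amini [10] enforce an inequality of this kind by changing $\beta_k$, and then use the two-case step bound and the Zoutendijk condition. Our Cauchy–Schwarz estimate of $\beta_{k+1}d_k$ already appears in [1]. What we add is that one inequality, (3.3) below, controls both the next direction and the acceptance of the first trial step.

## 2 The Armijo-type line search

We work under the assumption of [1].

**Assumption A.**

(a) The set $\Omega=\{x\in R^n: f(x)\le f(x_0)\}$ is bounded.

(b) There are an open ball $D\supset\Omega$ and a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in D$.

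The method uses estimates $L_k$ of $L$. Given $L_0,M_0'>0$, it sets $L_{k+1}=\max\{L_0,\ell_k\}$, where $\ell_k$ is one of

$$\frac{\|y_k\|}{\|s_k\|},\qquad \min\Big\{\frac{\|y_k\|^2}{|s_k^Ty_k|},\,M_0'\Big\},\qquad \frac{|s_k^Ty_k|}{\|s_k\|^2}. \tag{2.1}$$

If $s_k^Ty_k=0$, the second expression may be given any value in $[0,M_0']$. The other two are at most $L$ when $x_k,x_{k+1}\in\Omega$. So whenever $x_0,\dots,x_k\in\Omega$,

$$L_0\le L_k\le M:=\max\{L_0,L,M_0'\}. \tag{2.2}$$

**Algorithm** ([1]).

Step 0: Choose $x_0\in R^n$, $\delta\in(0,\frac12)$, $\rho\in(0,1)$, $c\in(\frac12,1)$ and $u\in[0,1]$. Put $d_0=-g_0$ and $k=0$.

Step 1: Stop if $g_k=0$.

Step 2: Put

$$\eta_k=\frac{(1-c)\,q_k}{L_k\|d_k\|^2},$$

and let $\alpha_k$ be the largest $\alpha\in\{\eta_k,\rho\eta_k,\rho^2\eta_k,\dots\}$ for which

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha p_k. \tag{2.3}$$

Step 3: Compute $x_{k+1}$, $d_{k+1}$ and $L_{k+1}$ from (1.1), (1.2) and (2.1). Increase $k$ by one and return to Step 1.

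In [1], $L_0$ is taken to be "large", with no threshold given. The first inequality in the proof of [1, Lemma 2.2] replaces $L_k$ by $L$. This presupposes $L_k\ge L$, which holds for all $k$ exactly when $L_0\ge L$. We use only

$$L_0\ge 2(1-c)L, \tag{2.4}$$

which is weaker because $c>\frac12$. Section 4 shows that some restriction on $L_0$ is necessary.

Our only lemma is the classical descent lemma. We include its proof because $g$ is assumed Lipschitz only on $D$.

**Lemma 2.1.** *Suppose that Assumption A holds, $x\in\Omega$, $d\ne0$, $\tau>0$ and $\tau L\|d\|^2\le p:=-g(x)^Td$. Then*

$$f(x+\tau d)\le f(x)-\tfrac12\tau p.$$

**Proof.** Put $\varphi(t)=f(x+td)$. If $t\in[0,\tau]$ and $x+td\in D$, then

$$\varphi'(t)\le -p+tL\|d\|^2\le -p\,(1-t/\tau). \tag{2.5}$$

Let $t^*$ minimize $\varphi$ on $[0,\tau]$. Then $x+t^*d\in\Omega\subset D$, and $t^*=\tau$, since otherwise (2.5) would give $\varphi'(t^*)<0$. As $D$ is convex, (2.5) therefore holds on all of $[0,\tau]$. Integrating it proves the lemma. ∎

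## 3 Global Convergence

**Theorem 3.1.** *Suppose that Assumption A and (2.4) hold. Then, for every $u\in[0,1]$ and each choice in (2.1), the algorithm is well defined and always takes $\alpha_k=\eta_k$. If it generates an infinite sequence, then*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{18M}{1-c}\Big(f(x_0)-\min_\Omega f\Big)<\infty. \tag{3.1}$$

*In particular, $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** We show by induction that $x_k\in\Omega$ and that (1.3) holds. Both are clear for $k=0$. Suppose that they hold up to index $k$ and that $g_k\ne0$. By (1.3), and because $q_k$ lies between $\|g_k\|^2$ and $p_k$,

$$0<\|d_k\|\le\tfrac32\|g_k\|,\qquad p_k\ge\tfrac12\|g_k\|^2,\qquad \tfrac12\|g_k\|^2\le q_k\le2p_k. \tag{3.2}$$

Thus $\eta_k>0$, and $L_k\ge L_0\ge2(1-c)L$ gives

$$\eta_kL\|d_k\|^2\le\tfrac12q_k\le p_k. \tag{3.3}$$

Lemma 2.1 now yields $f(x_k+\eta_kd_k)\le f(x_k)-\frac12\eta_kp_k$. Since $\delta<\frac12$, the first trial step satisfies (2.3), so $\alpha_k=\eta_k$ and $x_{k+1}\in\Omega$. Hence $\|y_k\|\le L\eta_k\|d_k\|$, and by (3.3) again,

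$$\|d_{k+1}+g_{k+1}\|=\frac{|g_{k+1}^Ty_k|\,\|d_k\|}{q_k}\le\frac{\eta_kL\|d_k\|^2}{q_k}\,\|g_{k+1}\|\le\tfrac12\|g_{k+1}\|. \tag{3.4}$$

This completes the induction. By (3.2) and (2.2),

$$f(x_k)-f(x_{k+1})\ge\tfrac12\eta_kp_k=\frac{(1-c)\,q_kp_k}{2L_k\|d_k\|^2}\ge\frac{1-c}{18M}\|g_k\|^2.$$

Since $\Omega$ is compact, summing over $k$ gives (3.1). ∎

This proves [1, Theorem 3.1]. It includes the LS endpoint $u=1$, where the constant $c_1$ constructed in [1, Lemma 2.3] vanishes. The next remark and Section 4 are not needed for the proof. They concern how far (2.4) can be relaxed.

**Remark 3.2.** Under Assumption A, the algorithm is still well defined, and $\sum\|g_k\|^2<\infty$, if only $L_0>(1-c)L$. To see this, put $\theta=(1-c)L/L_0<1$ and run the induction with $\theta$ in place of $\frac12$ in (1.3). Then (3.2) and (3.3) are replaced by

$$0<\|d_k\|\le2\|g_k\|,\qquad p_k,\,q_k\ge(1-\theta)\|g_k\|^2,\qquad \eta_kL\|d_k\|^2\le\theta q_k\le\frac{p_k}{1-\theta}.$$

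By Lemma 2.1, every trial step not exceeding $(1-\theta)\eta_k$ satisfies (2.3). Hence $\rho(1-\theta)\eta_k\le\alpha_k\le\eta_k$ and $x_{k+1}\in\Omega$. The upper bound on $\alpha_k$ gives (3.4) with $\theta$ in place of $\frac12$. The lower bound gives

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_kp_k\ge\frac{\delta\rho(1-c)(1-\theta)^3}{4M}\|g_k\|^2,$$

and we sum as before.

## 4 Numerical examples

Two exact computations show what can happen when $L_0$ is small. In both we take $n=1$, $x_0=0$, $u=0$, $\delta=\frac14$, $\rho=\frac12$, $c=\frac34$ and $L_0=\frac14$. We use $\ell_k=|y_k/s_k|$, which is both the first and the third choice in (2.1). It is also the second choice if $M_0'\ge4$ and $0/0$ is read as $0$. As long as the first trial step is accepted,

$$s_k=\frac{g_k^2}{4L_kd_k},\qquad d_{k+1}=-g_{k+1}+\frac{g_{k+1}y_k}{g_k^2}\,d_k,\qquad L_{k+1}=\max\Big\{\frac14,\Big|\frac{y_k}{s_k}\Big|\Big\}. \tag{4.1}$$

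The acceptance test (2.3) reads $f(x_{k+1})-f(x_k)\le\frac14g_ks_k$.

**Example 1** (breakdown at $L_0=(1-c)L$). Let $g=f'$ be the continuous function that interpolates $g(0)=-1$, $g(1)=-\frac34$, $g(2)=\frac14$ linearly and is constant on each side of $[0,2]$. Assumption A holds with $L=1$, so $L_0=(1-c)L$.

From (4.1) we obtain $x_1=1$, $L_1=\frac14$, $d_1=\frac9{16}$ and $x_2=2$. Both steps are accepted, since $-\frac78\le-\frac14$ and $-\frac14\le-\frac3{16}$. Then $d_2=0$ although $g_2\ne0$, so $\eta_2$ is undefined. The strict inequality in Remark 3.2 therefore cannot be weakened.

**Example 2** (an infinite sequence with $\liminf|g_k|>0$). Put $\varepsilon=\frac1{32}$ and prescribe $g_0,\dots,g_3$ as in Table 1. The other columns follow from (4.1).

Table 1. The first iterations of Example 2

| $k$ | $g_k$ | $L_k$ | $d_k$ | $s_k$ |
|---|---|---|---|---|
| 0 | $-1$ | $1/4$ | $1$ | $1$ |
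| 1 | $-\varepsilon$ | $1-\varepsilon$ | $\varepsilon^2$ | $1/(4(1-\varepsilon))$ |
| 2 | $1$ | $4(1-\varepsilon^2)$ | $\varepsilon$ | $1/(16\varepsilon(1-\varepsilon^2))$ |
| 3 | $1$ | $1/4$ | $-1$ | $-1$ |

We construct a function that produces these iterations. Let $x_{k+1}=x_k+s_k$ for $k=0,1,2$, and put $m=x_3/2$. Since $s_2>2>x_2$, we have $x_0<x_1<x_2<m$. The three nodes $(x_k-m)^2$, $k=0,1,2$, are thus distinct and positive. By Hermite interpolation at these nodes, there is a monic polynomial $P$ of degree six such that $f(x)=P((x-m)^2)$ satisfies

$$f(x_k)=-k/4,\qquad f'(x_k)=g_k\qquad(k=0,1,2).$$

This $f$ is a coercive polynomial, so Assumption A holds. Its symmetry about $m$ gives $f(x_3)=0$ and $f'(x_3)=1=g_3$. The first three trial steps are accepted, because

$$-\tfrac14\le\tfrac14g_0s_0,\qquad -\tfrac14\le\tfrac14g_1s_1,\qquad \tfrac12\le\tfrac14g_2s_2.$$

The direction $d_2$ points uphill, which the algorithm does not test for.

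Now $x_3=2m-x_0$, $d_3=-d_0$ and $L_3=L_0$, so the state at $k=3$ is the mirror image of the initial state. By symmetry, $x_{k+3}=2m-x_k$ for all $k$. The iterates have period six, and $|g_k|\ge\varepsilon$ for every $k$. Hence [1, Theorem 3.1] would be false without the requirement that $L_0$ be large.

## 5 Conclusions

Under Assumption A and $L_0\ge2(1-c)L$, and in particular in the case $L_0\ge L$ on which the proof in [1] rests, the line search always accepts its first trial step. One induction then gives $\sum\|g_k\|^2<\infty$ for the whole family. Convergence persists for $L_0>(1-c)L$. At $L_0=(1-c)L$ the algorithm can break down, and for unrestricted $L_0$ it can cycle.

## References

[1] C. Hu, B. Zhang and W. Shi. *A family of conjugate gradient methods*. Advanced Modeling and Optimization.

[2] L. Grippo and S. Lucidi. *A globally convergent version of the Polak–Ribière conjugate gradient method*. Mathematical Programming, 78 (1997), 375–391.

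[3] Z.J. Shi and J. Shen. *Convergence of Liu–Storey conjugate gradient method*. European Journal of Operational Research, 182 (2007), 552–560.

[4] Z.J. Shi and J. Shen. *Convergence of the Polak–Ribière–Polyak conjugate gradient method*. Nonlinear Analysis, 66 (2007), 1428–1441.

[5] Z.J. Shi and J. Guo. *A new family of conjugate gradient methods*. Journal of Computational and Applied Mathematics, 224 (2009), 444–457.

[6] J. Sun and J. Zhang. *Global convergence of conjugate gradient methods without line search*. Annals of Operations Research, 103 (2001), 161–173.

[7] Y.H. Dai. *Convergence of conjugate gradient methods with constant stepsizes*. Optimization Methods and Software, 26 (2011), 895–909.

[8] B.T. Polyak. *Introduction to Optimization*. Optimization Software, New York, 1987.

[9] P.D. Khanh, B.S. Mordukhovich and D.B. Tran. *A new inexact gradient descent method with applications to nonsmooth convex optimization*. arXiv:2303.08785.

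[10] A. Kamandi and K. Amini. *A globally convergent gradient-like method based on the Armijo line search*. arXiv:1904.06321.
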